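# Update Strategies without Smoothing: Dimension-Free Error Estimates and the Exact Order for Unilateral Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Equations $u=\Pi_{[a,b]}(g(\theta)-G(\theta)u)$ in $L^2$ are studied, where $G(\theta)$ is bounded and monotone and the data are of class $C^{1,1}$ in a scalar parameter. No smoothing, compactness or strict complementarity is assumed. Let $q<1$ be the contraction factor of the projected gradient iteration. For unilateral bounds, and for two-sided bounds satisfying a separation condition, the solution map is shown to lie in $H^s$ for every $s<1+\arccos(q)/\pi$, with dimension-free estimates. Hence first-order updates have $L^2$ errors of order $s$ at almost every reference parameter, and $n$ reference solutions recover the whole solution path with error $O(n^{-s})$. Explicit examples show that the threshold cannot be raised, even for self-adjoint $G$, updates of higher degree, or reduced bases. For arbitrary two-sided bounds the estimates are proved with a smaller explicit threshold, which still exceeds one. The main tool is the exact norm of the positive part on $\dot H^s(\mathbb R)$, $1<s<3/2$.

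*Key words and phrases.* Variational inequality, sensitivity analysis, fractional Sobolev space, parametric quadratic programming, optimal control.

## 1. Introduction

This paper is concerned with the equation

$$u=\Pi_{[a,b]}\big(g(\theta)-G(\theta)u\big)\tag{$\mathcal O_\theta$}$$

for $u\in L^2(D)$. Here $\Pi_{[a,b]}$ truncates a function at the bounds $a\le b$, and $G(\theta)$ is a bounded monotone linear operator. Write $u[\theta]$ for the solution and $\phi[\theta]=g(\theta)-G(\theta)u[\theta]$ for the adjoint variable. Griesse, Grund and Wachsmuth [6] compared three ways of predicting $u[\theta]$ from information at a reference parameter $\theta_0$:

$$\begin{aligned}
\mathcal C_1(\theta)&=u[\theta_0]+u'[\theta_0](\theta-\theta_0),\\
\mathcal C_2(\theta)&=\Pi_{[a,b]}\,\mathcal C_1(\theta),\\
\mathcal C_3(\theta)&=\Pi_{[a,b]}\big(\phi[\theta_0]+\phi'[\theta_0](\theta-\theta_0)\big).
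\end{aligned}$$

They proved errors $o(|\theta-\theta_0|)$ in $L^p(D)$ for $p<\infty$, and also in $L^\infty(D)$ for $\mathcal C_3$. Their analysis requires $G(\theta)$ to improve integrability, and it gives no rate.

We determine how accurate these updates are in $L^2(D)$ when no smoothing is available. The answer depends on one number, the contraction factor $q\in(0,1)$ in an estimate $\|I-\tau(I+G(\theta))\|\le q$ with $\tau>0$. Put

$$s_1(q)=1+\frac1\pi\arccos q,\qquad s_2(q)=1+\frac1\pi\arctan\sqrt{\frac{1-q^2}{2q^2}}.\tag{1.1}$$

Let the data be $C^{1,1}$ in $\theta\in[0,1]$. Suppose that the bounds are unilateral or, more generally, separated in the sense of Definition 2.2. Our main results are the following.

1. For $1<s<s_1(q)$, the maps $u[\cdot]$ and $\phi[\cdot]$ belong to $H^s(0,1;L^2(D))$. All three updates have error $O(|\theta-\theta_0|^s)$ for almost every $\theta_0$.
2. Updates from $n$ suitable reference parameters approximate $u[\theta]$ for every $\theta$ with error $O(n^{-s_1(q)}\log n)$. The constant does not depend on the dimension of $L^2(D)$.
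3. For each $q$ there are examples in which no piecewise polynomial update of fixed degree with $n$ pieces, projected or not, has an error smaller than $c\,n^{-s_1(q)}$. The same holds for approximation from any $n$-dimensional subspace.

For arbitrary two-sided bounds, statements 1 and 2 hold with $s_2$ in place of $s_1$. In that case we only locate the exact threshold in $[s_2,s_1]$. The upper estimates also cover nonlinear equations.

For a quadratic program with unilateral bounds and condition number $\kappa$, the exact order is thus

$$1+\frac2\pi\arctan\frac1{\sqrt\kappa}.\tag{1.2}$$

Derivative information therefore always gains a power over the Lipschitz rate $1/n$, however many constraints there are.

Without smoothing, directional differentiability follows from the work of Mignot [12] and Haraux [7], but it comes without a rate. Rates for the linearization of nonsmooth superposition operators were obtained by Ulbrich [17], using smoothing and a growth condition on nearly degenerate sets. For obstacle-type problems, Christof and Wachsmuth [3] derive Newton differentiability from pointwise convexity of the solution map, which is not available here. In finite dimensions, solution paths of quadratic programs are piecewise affine but can have exponentially many pieces [5]. Dimension-free approximation results such as [10] use $O(\varepsilon^{-1/2})$ pieces for an objective gap $\varepsilon$, which corresponds to the rate $1/n$ for the solution.

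Our proof treats the projection as an operator on functions of the *parameter*. The positive part is bounded on $H^s(\mathbb R)$ for $1<s<3/2$ by results of Bourdaud and Meyer [2] and Oswald [15]; see also Savaré [16]. Boundedness alone does not suffice for us. We show that its norm for the homogeneous seminorm is exactly $1/|\cos\pi s|$, a value we have not found in the literature. The fixed-point iteration then stays bounded in $H^s$ whenever $q<|\cos\pi s|$. Trading a contraction factor for regularity in a scale of spaces is an idea familiar from Meyers [11].

Section 2 fixes the assumptions. The projection is analyzed in Section 3 and the solution map in Section 4. Error estimates follow in Section 5, and their sharpness is shown in Section 6. Section 7 treats control problems. The letter $c$ stands for positive constants whose value may change from line to line.

## 2. Problem Setting

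Let $D$ be a $\sigma$-finite measure space for which the real space $L^2(D)$ is separable. Finite sets with counting measure are included. The norm and scalar product are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. The measurable bounds $a\le b$ may take infinite values, and $U_{\rm ad}=\{u\in L^2(D):a\le u\le b\}$ is assumed nonempty. We abbreviate $\Pi=\Pi_{[a,b]}$.

The parameter ranges over $[0,1]$, which covers segments and $C^{1,1}$ curves in any normed parameter space. We allow the more general equation

$$u=\Pi\,\Phi(\theta,u).\tag{2.1}$$

It states that $u\in U_{\rm ad}$ and $\langle u-\Phi(\theta,u),v-u\rangle\ge0$ for all $v\in U_{\rm ad}$. For any $\tau>0$ it is therefore equivalent to

$$u=\Pi\,\Psi(\theta,u),\qquad \Psi(\theta,u)=(1-\tau)u+\tau\Phi(\theta,u).$$

Let $u[\cdot]:[0,1]\to L^2(D)$ be a continuous branch of solutions, and set $\phi[\theta]=\Phi(\theta,u[\theta])$. We assume that there are $r,\tau,M>0$ and $q\in(0,1)$ such that the following hold on the tube $\mathcal T=\{(\theta,u):\|u-u[\theta]\|<r\}$.

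**(A1)** $\Psi$ is continuously differentiable, $\|\Psi_\theta\|\le M$, and $\Psi_\theta$, $\Psi_u$ are Lipschitz with constant $M$.

**(A2)** $\|\Psi_u\|\le q$.

For nearby parameters, nonexpansiveness of $\Pi$ gives

$$\|u[\theta]-u[\theta']\|\le M|\theta-\theta'|+q\|u[\theta]-u[\theta']\|.$$

Thus $u[\cdot]$ is Lipschitz with constant $L=M/(1-q)$. Both $u[\cdot]$ and $\phi[\cdot]$ are differentiable almost everywhere, and we consider updates at such points.

**Lemma 2.1.** *Let $g$ and $G$ be of class $C^{1,1}$ on $[0,1]$, with values in $L^2(D)$ and $\mathcal L(L^2(D))$. Let $G(\theta)$ be monotone with $\|G(\theta)\|\le N$, where $N>0$. Then $(\mathcal O_\theta)$ has a unique solution, and (A1)–(A2) hold with $q=N/\sqrt{1+N^2}$. If all $G(\theta)$ are self-adjoint, they hold with $q=N/(2+N)$.*

*Proof.* For $\tau=1/(1+N^2)$, monotonicity gives

$$\|(1-\tau)v-\tau G(\theta)v\|^2\le\big((1-\tau)^2+\tau^2N^2\big)\|v\|^2=\frac{N^2}{1+N^2}\|v\|^2 .$$

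In the self-adjoint case, take $\tau=2/(2+N)$ and use the spectral theorem. The contraction principle yields a unique solution, continuous in $\theta$. The tube is bounded, so (A1) holds. □

The two cases give $s_1=\frac32-\frac1\pi\arctan N$ and formula (1.2) with $\kappa=1+N$, respectively.

**Definition 2.2.** The bounds are *unilateral* if at almost every point at least one of them is infinite. They are *separated* if there is $\rho\in(0,1]$ such that

$$|u[\theta]-u[\theta']|<\tfrac12(b-a)\quad\text{a.e. on }D\quad\text{whenever }|\theta-\theta'|\le\rho .$$

Unilateral bounds are separated with $\rho=1$. Bounds with $b-a\ge\delta>0$ are separated if $u[\cdot]$ is continuous into $L^\infty(D)$. For counting measure we have $\|\cdot\|_\infty\le\|\cdot\|$, so such bounds are separated with $\rho=\min\{1,\delta/(3L)\}$ in every dimension.

## 3. The Projection in Fractional Sobolev Spaces

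Fix $0<\sigma<1/2$ and $s=1+\sigma$. For a function $v$ on $\mathbb R$ with values in $\mathbb R$ or $L^2(D)$, let

$$[v]^2=\iint_{\mathbb R^2}\frac{\|v(t)-v(t')\|^2}{|t-t'|^{1+2\sigma}}\,dt\,dt'.$$

By convexity and Fatou's lemma, this seminorm is weakly lower semicontinuous on $L^2$. For scalar functions with $f',h'\in H^\sigma(\mathbb R)$ we put

$$(f,h)_s=\frac{c_\sigma}{2}\iint\frac{(f'(t)-f'(t'))(h'(t)-h'(t'))}{|t-t'|^{1+2\sigma}}\,dt\,dt',\qquad c_\sigma=\frac{\Gamma(1+2\sigma)\sin\pi\sigma}{\pi},$$

and $|f|_s^2=(f,f)_s$. This form ignores additive constants. With $\hat f(\xi)=\int f(t)e^{-it\xi}dt$, Plancherel's theorem gives $|f|_s^2=\frac1{2\pi}\int|\xi|^{2s}|\hat f|^2d\xi$ for $f\in H^s(\mathbb R)$.

We begin with a Hardy inequality. Its half-line version is classical. For orders below one, see Bogdan and Dyda [1], and see Loss and Sloane [9] for the passage to intervals by inversion.

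**Lemma 3.1.** *Let $f\in H^s(\mathbb R)$ vanish outside a bounded interval $I=(t_1,t_2)$, and let $w(t)=\big((t-t_1)^{-1}+(t_2-t)^{-1}\big)^{-1}$. Then*

$$\int_If^2w^{-2s}\,dt\le\frac{\pi}{\Gamma(s+\frac12)^2}\,|f|_s^2 .$$

*Proof.* First let $f\in C_c^\infty(0,\infty)$. Its Riemann–Liouville derivative $k$ of order $s$ vanishes on $(-\infty,0)$ and satisfies $\hat k=(i\xi)^s\hat f$. Hence $\|k\|_{L^2}=|f|_s$, and

$$y^{-s}f(y)=\frac1{\Gamma(s)}\int_0^1(1-\zeta)^{s-1}k(\zeta y)\,d\zeta .$$

Minkowski's inequality yields

$$\|y^{-s}f\|_{L^2(0,\infty)}\le\frac{|f|_s}{\Gamma(s)}\int_0^1(1-\zeta)^{s-1}\zeta^{-1/2}d\zeta=\frac{\sqrt\pi}{\Gamma(s+\frac12)}|f|_s .\tag{3.1}$$

For the assertion, we may assume $I=(0,1)$ by scaling. By dilation about the midpoint, mollification and Fatou's lemma, we may also assume $f\in C_c^\infty(0,1)$. For $\operatorname{Re}z>-1/2$ define

$$f_z(y)=(1+y)^{2z-1}f\Big(\frac y{1+y}\Big)\quad(y>0),\qquad E_z(f)=\frac1{2\pi}\int|\xi|^{2z}\hat f(\xi)\hat f(-\xi)\,d\xi ,$$

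and extend $f_z$ by zero. For real $z\in(-1/2,0)$, $E_z(f)$ is a constant multiple of $\iint f(t)f(t')|t-t'|^{-1-2z}dt\,dt'$. The substitution $t=y/(1+y)$ then shows that $E_z(f)=E_z(f_z)$. Both sides are holomorphic in $z$, so $|f|_s=|f_s|_s$. The same substitution gives

$$\int_0^\infty f_s^2\,y^{-2s}dy=\int_0^1f^2\,(t(1-t))^{-2s}dt .$$

Now apply (3.1) to $f_s$. □

Let $\mathcal P$ be the space of continuous piecewise affine functions on $\mathbb R$ that have finitely many pieces and are constant near $+\infty$ and near $-\infty$. The next lemma bounds the angle between complementary functions. The sign of their product in this range of $s$ is discussed by Musina and Nazarov [13]. The upper bound is the essential point here.

**Lemma 3.2.** *If $f,h\in\mathcal P$ are nonnegative and $fh=0$, then*

$$0\le(f,h)_s\le\sin(\pi\sigma)\,|f|_s\,|h|_s .$$

*Proof.* Multiply $f$ and $h$ by a trapezoidal cutoff which equals one on $[-R,R]$ and vanishes outside $[-2R,2R]$. For large $R$ the products lie in $\mathcal P$ and differ from $f,h$ by $O(R^{-1/2-\sigma})$ in $|\cdot|_s$. We may thus assume compact supports.

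Write $f=\sum_If_I$ and $h=\sum_Jh_J$, where $I$ and $J$ run through the finitely many components of $\{f>0\}$ and $\{h>0\}$. All these intervals are disjoint. Two integrations by parts give

$$(f_I,h_J)_s=-c_\sigma\iint\frac{f_I'(t)h_J'(t')}{|t-t'|^{1+2\sigma}}\,dt\,dt'=\frac{\Gamma(2s+1)\sin\pi\sigma}{\pi}\iint\frac{f_I(t)h_J(t')}{|t-t'|^{1+2s}}\,dt\,dt'.\tag{3.2}$$

If $I$ and $J$ touch, first move them apart. Then pass to the limit, using dominated convergence in the first integral and monotone convergence in the second.

Formula (3.2) proves $(f,h)_s\ge0$. It also applies to two pieces of the same function, so

$$\sum_I|f_I|_s^2\le|f|_s^2,\qquad\sum_J|h_J|_s^2\le|h|_s^2 .\tag{3.3}$$

On each of the intervals, let $w$ be the weight of Lemma 3.1. If $t\in I=(t_1,t_2)$ and $h(t')>0$, then $w(t')\le\operatorname{dist}(t',I)$. With

$$B=\int_0^\infty\frac{y^{s-1/2}}{(1+y)^{1+2s}}\,dy=\frac{\Gamma(s+\frac12)^2}{\Gamma(2s+1)},$$

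we obtain

$$\int_{\{h>0\}}\frac{w(t')^{s-1/2}}{|t-t'|^{1+2s}}\,dt'\le B\big((t-t_1)^{-s-1/2}+(t_2-t)^{-s-1/2}\big)\le B\,w(t)^{-s-1/2}.$$

The same holds with $f$ and $h$ interchanged. The Cauchy–Schwarz inequality with weights $(w(t')/w(t))^{\pm(s-1/2)}$ gives

$$\iint\frac{f(t)h(t')}{|t-t'|^{1+2s}}\,dt\,dt'\le B\Big(\int f^2w^{-2s}\Big)^{1/2}\Big(\int h^2w^{-2s}\Big)^{1/2}\le\frac{\pi}{\Gamma(2s+1)}|f|_s|h|_s .$$

The last step uses Lemma 3.1 and (3.3). Summing (3.2) over $I$ and $J$ finishes the proof. □

For $\nu\in\{1,2\}$ define

$$K_\nu(\sigma)=\sqrt{1+\nu\tan^2\pi\sigma}.$$

Then $K_1(\sigma)=1/\cos\pi\sigma$, and $qK_\nu(\sigma)<1$ holds exactly when $s<s_\nu(q)$.

**Theorem 3.3.** *Let $f:\mathbb R\to L^2(D)$ be absolutely continuous, with $f'\in L^2(\mathbb R;L^2(D))$ compactly supported. Then*

$$[(\Pi f)']\le K_\nu(\sigma)\,[f'],$$

*where $\nu=1$ for unilateral bounds and $\nu=2$ in general.*

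*Proof.* **Step 1: one bound.** Let $f\in\mathcal P$ be scalar, with positive and negative parts $f_\pm\ge0$. Lemma 3.2 gives

$$|f|_s^2\ge|f_+|_s^2-2\sin(\pi\sigma)|f_+|_s|f_-|_s+|f_-|_s^2\ge\cos^2(\pi\sigma)\,|f_+|_s^2 .$$

Translation and reflection of the values cover every projection onto a half-line.

**Step 2: two bounds.** Let $f\in\mathcal P$ and let $a\le b$ be real numbers. Put

$$u=\Pi f,\qquad\lambda_a=(a-f)_+,\qquad\lambda_b=(f-b)_+,\qquad\lambda=\lambda_a-\lambda_b=u-f .$$

We may assume $|\lambda|_s>0$. By Lemma 3.2,

$$(u,\lambda)_s=(u-a,\lambda_a)_s+(b-u,\lambda_b)_s\ge0,\qquad \ell^2:=|\lambda_a|_s^2+|\lambda_b|_s^2\ge|\lambda|_s^2 .$$

Decompose $u=\mu\lambda+v$ with $\mu\ge0$ and $(v,\lambda)_s=0$. Then $|v|_s\le|u-\lambda|_s=|f|_s$. The functions

$$p_a=u-a+\mu\lambda_b=v+\mu\lambda_a-a,\qquad p_b=b-u+\mu\lambda_a=-v+\mu\lambda_b+b$$

are nonnegative, and $p_a\lambda_a=p_b\lambda_b=0$. Orthogonality gives

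$$(p_a,\lambda_a)_s+(p_b,\lambda_b)_s=\mu\ell^2,\qquad|p_a|_s^2+|p_b|_s^2=2|v|_s^2+\mu^2\ell^2 .$$

Lemma 3.2 and the Cauchy–Schwarz inequality imply $\mu^2\ell^2\le\sin^2(\pi\sigma)\,(2|v|_s^2+\mu^2\ell^2)$. Hence $\mu^2\ell^2\le2\tan^2(\pi\sigma)|v|_s^2$, and

$$|u|_s^2=|v|_s^2+\mu^2|\lambda|_s^2\le K_2(\sigma)^2|f|_s^2 .$$

**Step 3: general scalar $f$.** We may assume $[f']<\infty$. Then $f'$ is a limit in $H^\sigma(\mathbb R)$ of step functions supported in a fixed interval. To see this, mollify and interpolate by constants on a mesh of size $\delta$. The interpolation error is $O(\delta)$ and has uniformly bounded variation and support. Its increments of length $y$ therefore have squared $L^2$ norm at most $c\,\delta\min\{|y|,1\}$, so its squared seminorm is $O(\delta)$.

Integration yields $f_k\in\mathcal P$ with $f_k\to f$ uniformly and $[f_k']\to[f']$. Since $|(\Pi f_k)'|\le|f_k'|$, we have $(\Pi f_k)'\rightharpoonup(\Pi f)'$ in $L^2$. The estimate follows by lower semicontinuity.

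**Step 4: values in $L^2(D)$.** Use the representative $f(t,x)=f(0)(x)+\int_0^tf'(y,x)\,dy$. Apply Step 3 for almost every $x$ with the bounds $a(x),b(x)$. Then square the estimate and integrate over $D$. □

Corollary 6.2 shows that $K_1(\sigma)$ is the best constant.

## 4. Fractional Differentiability of the Solution Map

**Theorem 4.1.** *Assume (A1)–(A2). Let $\nu=1$ if the bounds are separated, and $\nu=2$ otherwise. For $1<s<s_\nu(q)$ and $\sigma=s-1$, define*

$$e(\theta_0)^2=\int_0^1\frac{\|u'[t]-u'[\theta_0]\|^2+\|\phi'[t]-\phi'[\theta_0]\|^2}{|t-\theta_0|^{1+2\sigma}}\,dt .$$

*Then*

$$\|e\|_{L^2(0,1)}\le\frac{c}{s_\nu(q)-s},\tag{4.1}$$

*where $c$ depends only on $q,\tau,M$ and, if $\nu=1$, on $\rho$. In particular, $u[\cdot],\phi[\cdot]\in H^s(0,1;L^2(D))$.*

*Proof.* Since $e$ increases with $\sigma$, we may assume $\sigma\ge(s_\nu-1)/2$. Then $\sigma$ lies in a compact subset of $(0,1/2)$ determined by $q$, and $K=K_\nu(\sigma)$ satisfies $1-qK\ge c\,(s_\nu-s)$.

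Let $I\subset[0,1]$ be a closed interval. We extend continuous functions on $I$ to $\mathbb R$ by their endpoint values.

**Step 1: the map $\Psi$.** Let $v:I\to L^2(D)$ be $L$-Lipschitz with graph in $\mathcal T$, and put $f(t)=\Psi(t,v(t))$ on $I$. Then $f'=Bv'+h$, where

$$B(t)=\Psi_u(t,v(t)),\qquad h(t)=\chi_I(t)\,\Psi_\theta(t,v(t)).$$

In particular $\|f'\|\le qL+M=L$. The function $h$ is bounded by $M$ and is $M(1+L)$-Lipschitz on $I$. Since $\sigma<1/2$, it follows that $[h]\le c$. Moreover,

$$\|B(t)v'(t)-B(t')v'(t')\|\le q\|v'(t)-v'(t')\|+c\min\{1,|t-t'|\}\,\chi_I(t').$$

Consequently,

$$[f']\le q\,[v']+c .\tag{4.2}$$

**Step 2: iteration.** Suppose that the bounds are unilateral or that $\nu=2$. Let $v_0$ be a piecewise affine interpolant of $u[\cdot]$ on $I$, fine enough that its graph lies in $\mathcal T$. It is $L$-Lipschitz, and $[v_0']<\infty$. Define

$$v_{k+1}(t)=\Pi\,\Psi(t,v_k(t)).$$

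By (A2), $\|v_{k+1}(t)-u[t]\|\le q\|v_k(t)-u[t]\|$. The iterates thus stay in the tube and converge uniformly to $u[\cdot]$. They remain $L$-Lipschitz by Step 1. Theorem 3.3 and (4.2) give

$$[v_{k+1}']\le qK\,[v_k']+cK .$$

Since $v_k'\rightharpoonup\chi_Iu'$ in $L^2(\mathbb R;L^2(D))$, we conclude that

$$[\chi_Iu']\le\frac{cK}{1-qK}.\tag{4.3}$$

Now $\tau\phi[t]=\Psi(t,u[t])-(1-\tau)u[t]$, so (4.2) gives a bound of the same form for $[\chi_I\phi']$. The choice $I=[0,1]$ proves (4.1).

**Step 3: separated bounds.** Let $I=[\theta_1-\rho,\theta_1+\rho]\cap[0,1]$, and consider the points of $D$ where both bounds are finite. Where $u[\theta_1]\le(a+b)/2$, we have $u[t]<b$ for $t\in I$, and we replace $b$ by $+\infty$. At the other points $u[t]>a$, and we replace $a$ by $-\infty$.

On $I$, the same branch solves the resulting unilateral problem, so Step 2 applies with $\nu=1$. A family of at most $2+1/\rho$ squares $I\times I$ covers all pairs with $|t-\theta_0|\le\rho$. The other pairs contribute at most $c\rho^{-2}$ to $\|e\|_{L^2}^2$, because the derivatives are bounded. □

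**Remark 4.2.** Let $G$ be constant and $g(\theta)=g_0+\theta g_1$. For $I=[0,1]$, the additive constant in (4.2) is $\tau\|g_1\|\,[\chi_I]$. With $\nu=1$ for unilateral bounds and $\nu=2$ otherwise, (4.3) becomes

$$[\chi_{[0,1]}u']\le\frac{K_\nu(\sigma)}{1-qK_\nu(\sigma)}\sqrt{\frac2{\sigma(1-2\sigma)}}\;\tau\|g_1\| .$$

This bound involves none of $D$, $g_0$, $a$ or $b$.

The next result treats several parameters. It also shows that compact parts of $G$ do not affect the order, provided that finitely many suitable directions are among the perturbations.

**Corollary 4.3.** *Let $G$ be bounded and monotone, and suppose that $\|I-\tau(I+G-T)\|\le q$ for a compact operator $T$. Let $1<s<s_\nu(q)$, with $\nu=1$ for unilateral bounds and $\nu=2$ otherwise. Then there is a finite-dimensional subspace $Z_0\subset L^2(D)$, trivial if $T=0$, with the following property. For every $g_0\in L^2(D)$ and every finite-dimensional subspace $Z\supset Z_0$, the solution of*

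$$u=\Pi(g_0+\eta-Gu)$$

*belongs to $H^s_{\rm loc}(Z;L^2(D))$ as a function of $\eta$. If $G$ is compact, any $s\in(1,3/2)$ is admissible.*

*Proof.* Let $T=0$ and $\psi\in C_c^\infty(Z)$. By Theorem 4.1, the restrictions of $\psi u$ to lines parallel to the coordinate axes are uniformly bounded in $H^s$. The theorems of Fubini and Plancherel give $\int\sum_j|\xi_j|^{2s}\|\widehat{\psi u}\|^2d\xi<\infty$, which is the claim. This argument uses only the contraction estimate.

In general, after increasing $q$ slightly, we may assume that $T$ has finite rank. Let $Z_0$ be its range, and let $\tilde u(z)$ solve $\tilde u=\Pi(g_0+z-(G-T)\tilde u)$. The first part gives $\tilde u\in H^s_{\rm loc}$.

By uniqueness, the Lipschitz maps $z\mapsto z+T\tilde u(z)$ and $\eta\mapsto\eta-Tu(\eta)$ are mutually inverse on $Z$. At corresponding points we have $u(\eta)=\tilde u(z)$ and, almost everywhere,

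$$u'(\eta)=\tilde u'(z)\big(I+T\tilde u'(z)\big)^{-1}.$$

Both factors are uniformly bounded. Hence $\|u'(\eta_1)-u'(\eta_2)\|\le c\|\tilde u'(z_1)-\tilde u'(z_2)\|$. A bi-Lipschitz change of variables in the double integral defining the $H^{s-1}$ seminorm proves the claim. For compact $G$, take $T=G$, $\tau=1$ and $q$ small. □

## 5. Update Strategies and Error Estimates

**Theorem 5.1.** *Under the assumptions of Theorem 4.1, the following hold for $i=1,2,3$.*

*(a) For almost every $\theta_0$ and all $\theta\in[0,1]$,*

$$\|\mathcal C_i(\theta)-u[\theta]\|\le e(\theta_0)\,|\theta-\theta_0|^s ,$$

*where $e$ satisfies (4.1).*

*(b) For every $n\ge2$ there is a partition of $[0,1]$ into $n$ intervals, each containing a reference parameter, such that the corresponding updates satisfy*

$$\sup_{\theta\in[0,1]}\|\mathcal C_i(\theta)-u[\theta]\|\le c\,n^{-s_\nu(q)}\log n .$$

*The constant depends only on $q,\tau,M$ and, if $\nu=1$, on $\rho$.*

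*Proof.* Let $z$ be $u[\cdot]$ or $\phi[\cdot]$. The Cauchy–Schwarz inequality gives

$$\|z(\theta)-z(\theta_0)-z'(\theta_0)(\theta-\theta_0)\|\le\Big|\int_{\theta_0}^\theta\|z'(t)-z'(\theta_0)\|\,dt\Big|\le e(\theta_0)\,|\theta-\theta_0|^{1+\sigma}.$$

This proves (a) for $\mathcal C_1$. The other two cases follow because $\Pi$ is nonexpansive and $u[\theta]=\Pi u[\theta]=\Pi\phi[\theta]$.

For (b), we may assume $E=\|e\|_{L^2}>0$. Divide $[0,1]$ into $n$ intervals of equal mass for the measure $(1+e^2/E^2)\,d\theta$. Each interval $J$ satisfies $|J|\le2/n$ and $\int_Je^2\le2E^2/n$. It therefore contains a point $\theta_J$ at which (a) holds and $e(\theta_J)^2\le2E^2/(n|J|)$. On $J$, the error is at most

$$e(\theta_J)|J|^s\le E\,(2/n)^{1/2}|J|^{s-1/2}\le E\,(2/n)^s .$$

Now use (4.1) with $s=s_\nu-(s_\nu-1)/(2+\log n)$. □

The vectors $u[\theta_J]$ and $u'[\theta_J]$ span a space of dimension at most $2n$. Thus (b) also bounds the Kolmogorov widths of the solution path.

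**Remark 5.2.** Exceptional reference parameters do occur. Take $D=(0,1)$, $G=0$, $a=0$, $b=\infty$ and $g(\theta)(x)=\theta-e^{-1/x}$. At $\theta_0=0$ we have $\mathcal C_1=0$, whereas $\|u[\theta]\|\ge\frac\theta2(\log(2/\theta))^{-1/2}$ for small $\theta>0$.

## 6. Sharpness of the Order

Our examples use the Hilbert transform on the circle. The endpoint exponents that appear are classical in the theory of singular integral equations [14]. Related exponents occur in obstacle problems with critical drift [4].

**Theorem 6.1.** *Let $q\in(0,1)$ and $s_1=s_1(q)$. There are two problems $(\mathcal O_\theta)$ with $a=0$, $b=\infty$, affine $g$ and constant $G$, such that*

* *in the first, $G$ is monotone and $\|G\|=q/\sqrt{1-q^2}$;*
* *in the second, $G$ is self-adjoint and monotone, and $\|G\|=2q/(1-q)$.*

*Both satisfy (A1)–(A2) with this $q$ and have the following properties.*

*(a) For each $k$ there is $c>0$ such that*

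$$\sup_{\theta\in J}\|p(\theta)-u[\theta]\|\ge\sup_{\theta\in J}\|\Pi p(\theta)-u[\theta]\|\ge c\,|J|^{s_1}$$

*for every interval $J\subset[0,1]$ and every polynomial $p$ of degree at most $k$ with coefficients in $L^2(D)$.*

*(b) There is $c>0$ such that every subspace $X\subset L^2(D)$ of dimension $n\ge1$ satisfies*

$$\sup_{\theta\in[0,1]}\operatorname{dist}(u[\theta],X)\ge c\,n^{-s_1}.$$

*Proof.* Let $\omega=\arcsin q$ and $\alpha=\omega/\pi\in(0,1/2)$, so that $s_1=3/2-\alpha$. On $\mathbb T=\mathbb R/2\pi\mathbb Z$ define

$$U(x)=(\sin x)_+\,|\cot(x/2)|^\alpha,\qquad V(x)=(\sin x)_-\,|\cot(x/2)|^\alpha .$$

These functions are bounded and nonnegative, and $UV=0$.

**Step 1: a linear relation.** The function

$$W(z)=\Big(\frac{1+z}{1-z}\Big)^\alpha=1+2\alpha z+\cdots$$

belongs to the Hardy space $H^2$ of the disk. Since $(1+e^{ix})/(1-e^{ix})=i\cot(x/2)$, we have

$$e^{i\omega/2}U-e^{-i\omega/2}V=\sin x\;W(z)=\frac i{2z}(1-z)^{1-\alpha}(1+z)^{1+\alpha},\qquad z=e^{ix}.\tag{6.1}$$

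The Fourier coefficients of the right-hand side vanish for $j\le-2$. They equal $i/2$ for $j=-1$ and $i\alpha$ for $j=0$. As $U$ and $V$ are real, it follows that $\hat U_0=\hat V_0$ and

$$V=RU-\sin(x-\omega/2).\tag{6.2}$$

Here $R$ multiplies the $j$th Fourier coefficient by $e^{-i\omega\operatorname{sgn}j}$, with $\operatorname{sgn}0=0$.

**Step 2: the first problem.** On $D=\mathbb T$, set

$$I+G=\frac R{\cos\omega},\qquad g_0=\frac{\sin(x-\omega/2)}{\cos\omega}.$$

The multipliers of $G$ are $\mp i\tan\omega$ and $1/\cos\omega-1\in[0,\tan\omega]$. Thus $G$ is monotone with norm $\tan\omega$. By (6.2), $(I+G)U-g_0=V/\cos\omega$ is nonnegative and complementary to $U$. So $u_0=U$ solves $u=\Pi(g_0-Gu)$.

**Step 3: the second problem.** Let $D$ consist of two copies of $\mathbb T$. Let $\mathcal H$ be the Hilbert transform, with multiplier $-i\operatorname{sgn}j$. Let $Q$ have multiplier $1$ for $j\ne0$ and $\cos\omega$ for $j=0$. Relation (6.2) is equivalent to $U=R^{-1}V+\sin(x+\omega/2)$. On nonzero modes, $R^{\pm1}=\cos\omega\pm q\mathcal H$. The two relations therefore give

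$$\begin{pmatrix}Q&q\mathcal H\\-q\mathcal H&Q\end{pmatrix}\begin{pmatrix}U\\V\end{pmatrix}-\begin{pmatrix}\sin(x+\omega/2)\\-\sin(x-\omega/2)\end{pmatrix}=\cos\omega\begin{pmatrix}V\\U\end{pmatrix}.$$

The block operator is self-adjoint with spectrum $\{1-q,\cos\omega,1+q\}$. Divide it and the vector of sines by $1-q$ to define $I+G$ and $g_0$. Then $G\ge0$ and $\|G\|=2q/(1-q)$. By complementarity, $u_0=(U,V)$ solves $u=\Pi(g_0-Gu)$.

**Step 4: the parameter.** In both problems, put

$$g(\theta)=g_0-\theta\,\partial_xg_0=\sqrt{1+\theta^2}\;g_0(\cdot-\arctan\theta).$$

Lemma 2.1 gives (A1)–(A2). By translation invariance and positive homogeneity,

$$u[\theta]=\sqrt{1+\theta^2}\;u_0(\cdot-\arctan\theta).\tag{6.3}$$

It now suffices to prove (a) and (b) for the component $U$.

**Step 5: proof of (a).** Let $\beta=1-\alpha$. We claim that $y^\beta$ has positive distance in $L^2(0,1)$ from the positive parts of scalar polynomials of degree at most $k$. Otherwise some sequence $(p_j)_+$ would converge to $y^\beta$ almost everywhere. Since the limit is positive, the $p_j$ themselves would converge almost everywhere. Interpolation at $k+1$ points would then show that $y^\beta$ is a polynomial.

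It is enough to treat short intervals $J=[t_0,t_0+2\delta]$. Let $t_1\in[t_0+\delta,t_0+2\delta]$ and $x=\arctan t_1$. Since $U(y)\sim2^\alpha y^\beta$ as $y\downarrow0$, formula (6.3) gives

$$u[t_1-\delta y](x)=2^\alpha(1+t_1^2)^{1/2-\beta}\,\delta^\beta\big(y^\beta+o(1)\big)\qquad(\delta\to0),$$

uniformly in $t_1$ and $y\in[0,1]$. For small $\delta$, the claim implies

$$\int_J|\Pi p(\theta)(x)-u[\theta](x)|^2\,d\theta\ge c\,\delta^{2\beta+1}.$$

These points $x$ fill an interval of length at least $\delta/2$. Integrating over them and dividing by $|J|$ bounds the squared supremum below by $c\,\delta^{2\beta+1}=c\,\delta^{2s_1}$.

**Step 6: proof of (b).** By (6.2), for $j\ge2$ the $j$th coefficient of (6.1) has modulus $2q|\hat U_j|$. By Darboux's method, the $j$th Taylor coefficient of $(1-z)^{1-\alpha}(1+z)^{1+\alpha}$ is asymptotic to $2^{1+\alpha}j^{\alpha-2}/\Gamma(\alpha-1)$. Hence $|\hat U_j|\ge c\,j^{\alpha-2}$ for $j\ge j_0$.

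Let $\varepsilon$ be the supremum in (b). The eight translates of $X$ by multiples of $\pi/4$ span a space $X'$ of dimension at most $8n$. By (6.3), every translate of $U$ lies within $\varepsilon$ of $X'$. Let $P$ be the orthogonal projection onto the complexification of $X'$, and let $\varphi_j=e^{ijx}/\sqrt{2\pi}$. Averaging over all translates gives

$$\varepsilon^2\ge2\pi\sum_j|\hat U_j|^2\big(1-\|P\varphi_j\|^2\big),\qquad\sum_j\|P\varphi_j\|^2\le8n .$$

Retaining the indices $j_0\le j<j_0+16n$, we obtain $\varepsilon^2\ge c\,n^{2\alpha-3}=c\,n^{-2s_1}$. □

**Corollary 6.2.**

*(a) In both examples, none of the three updates has error $o(|\theta-\theta_0|^{s_1})$ at any $\theta_0$. Piecewise polynomial updates of fixed degree with $n$ pieces, projected or not, have uniform error at least $c\,n^{-s_1}$.*

*(b) No exponent larger than $s_1(q)$ is valid in Theorem 5.1(b) with a dimension-independent constant, even for finite-dimensional quadratic programs with nonnegativity constraints.*

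*(c) The constant $K_1(\sigma)$ in Theorem 3.3 is optimal.*

*Proof.* Since $U,V\in H^1(\mathbb T)$, the maps (6.3) are differentiable everywhere. Part (a) follows from Theorem 6.1(a), because one of $n$ pieces has length at least $1/n$.

For (b), take the second example. Let $P_m$ average over $m$ equal arcs of each circle. The problem with data $P_mG$ and $P_mg$ on the range of $P_m$ is a finite-dimensional quadratic program, and it admits the same $q,\tau,M$. Its solution satisfies $u_m=\Pi P_m\Psi(\theta,u_m)$. Hence

$$(1-q)\|u_m[\theta]-u[\theta]\|\le\|(P_m-I)\Psi(\theta,u[\theta])\|\to0$$

uniformly in $\theta$. For each $n$, the lower bound in (a) therefore holds for $u_m$, with half the constant, once $m$ is large.

For (c), suppose that the scalar estimate holds with some $K<1/\cos\pi\sigma$. Choose $q\in(\cos\pi\sigma,1)$ with $qK<1$. The proofs of Theorems 4.1 and 5.1(a) would give the order $1+\sigma>s_1(q)$ in the examples, contradicting (a). □

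The solutions (6.3) are bounded, so adding a large upper bound leaves them unchanged. Thus the threshold for two-sided bounds cannot exceed $s_1$ either. Furthermore, $\mathcal C_3(\theta)$ is unbounded on $D$ for $\theta<\theta_0$ in the two examples. The $L^\infty$ estimate of [6] therefore fails in general without smoothing.

## 7. Applications in Optimal Control

Let $\mathcal S$ be any nonzero bounded operator from $L^2(D)$ into a Hilbert space $Y$. For $y_0,y_1\in Y$ and $\gamma>0$, consider

$$\mathcal J(\theta)=\min_{u\in U_{\rm ad}}\ \frac12\|\mathcal Su-y_0-\theta y_1\|_Y^2+\frac\gamma2\|u\|^2 .\tag{$\mathcal E_\theta$}$$

The minimizer solves $(\mathcal O_\theta)$ with $G=\gamma^{-1}\mathcal S^\star\mathcal S$ and $g(\theta)=\gamma^{-1}\mathcal S^\star(y_0+\theta y_1)$. For separated bounds, Theorem 5.1 applies with

$$s_1=1+\frac2\pi\arctan\sqrt{\frac{\gamma}{\gamma+\|\mathcal S\|^2}} .\tag{7.1}$$

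By Theorem 6.1, this threshold is optimal over all such problems. Indeed, the operator $G$ of the second example is positive semidefinite with closed range. Its data can be moved into that range by a change of variables $u\mapsto u+k(\theta)$ only at the cost of moving the bounds, so for this optimality statement we include in $(\mathcal E_\theta)$ a linear control cost depending affinely on $\theta$. The upper estimates hold with or without that term.

### 7.1. Problems without smoothing

For the wave equation on a smooth bounded domain, the map from $L^2$ Dirichlet boundary controls to the terminal state in $L^2\times H^{-1}$ is bounded. For large times it is surjective [8], and hence not compact. Theorem 5.1 applies with the threshold (7.1) under sign constraints, and with $s_2$ under arbitrary box constraints.

As a second example, consider model predictive control of $x_{k+1}=\mathcal Ax_k+\mathcal Bu_k$, where $\mathcal A$ has spectral radius less than one. Take the cost $\sum_k(|x_k|^2+\gamma|u_k|^2)$ and a fixed input box with nonempty interior. Let the initial state vary along a segment. Then $\|\mathcal S\|\le\sum_k\|\mathcal A^k\mathcal B\|$, and $\|y_1\|_Y$ is bounded independently of the horizon. The measure is counting measure, so $q,\tau,M$ and $\rho$ can all be chosen independently of the horizon. For every $s<s_1(q)$, a total of $O(\varepsilon^{-1/s})$ affine pieces thus approximates the entire optimal input sequence to accuracy $\varepsilon$, uniformly over all horizons.

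### 7.2. Updates of the optimal value

For the optimal value, the order doubles.

**Proposition 7.1.** *For $(\mathcal E_\theta)$, let $s$ and $e$ be as in Theorem 4.1. For almost every $\theta_0$ and all $\theta\in[0,1]$,*

$$\Big|\mathcal J(\theta)-\sum_{j=0}^2\frac{\mathcal J^{(j)}(\theta_0)}{j!}(\theta-\theta_0)^j\Big|\le(\gamma+\|\mathcal S\|^2)\,e(\theta_0)^2\,|\theta-\theta_0|^{2s}.$$

*Proof.* The derivative $\mathcal J'(\theta)=\langle y_0+\theta y_1-\mathcal Su[\theta],y_1\rangle_Y$ is Lipschitz. With $g_1=\gamma^{-1}\mathcal S^\star y_1$, we have $\mathcal J''=\|y_1\|_Y^2-\gamma\langle g_1,u'\rangle$ almost everywhere.

Put $v=u'[t]$ and $z=u'[t]-\phi'[t]=(I+G)v-g_1$. Let $v_0,z_0$ be their values at $\theta_0$. The chain rule for $u=\Pi\phi$ gives $vz=0$ and $v_0z_0=0$ a.e. on $D$, for almost all $t$ and $\theta_0$. Consequently,

$$|zv_0-vz_0|=|(v-v_0)(z-z_0)|\quad\text{a.e. on }D.$$

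Since $G$ is self-adjoint, $\langle g_1,v-v_0\rangle=\langle z,v_0\rangle-\langle v,z_0\rangle$. It follows that

$$|\mathcal J''(t)-\mathcal J''(\theta_0)|\le(\gamma+\|\mathcal S\|^2)\,\|u'[t]-u'[\theta_0]\|^2 .$$

Insert this into the integral form of the Taylor remainder and use the definition of $e$. □

Two questions remain open: whether the logarithm in Theorem 5.1(b) is needed, and whether $s_1$ is also the exact threshold for two-sided bounds that are not separated.
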